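# Finite Mixture Regression for Heterogeneous Targets in Polynomial Time under Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite mixture regression (FMR) with Gaussian, Poisson and Bernoulli targets has a statistical theory for fixed designs, but that theory concerns the global minimizer of a non-convex criterion. In this paper, we show that the model can be learned in polynomial time under *every* design, when the numbers of components and targets are fixed and the natural parameters are bounded. For $k$ components we prove that 1) no further assumption is needed if no target is binary, 2) a small random perturbation of the intercepts suffices if every sample has one non-binary target or $k(k+3)/2-1$ binary ones, 3) nonsingular Fisher information suffices for any collection of targets, and 4) under the conditions behind the known oracle inequalities, a polynomial-time estimator attains the sparse rate $s\log(d\vee n)/n$. The main tool is a rigidity theorem: for such mixtures, a forecast that is calibrated against polynomials of one fixed degree must be correct. Two reductions show the limits of what can be computed.

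## 1 Introduction

A regression model describes how targets depend on features. When the population is heterogeneous, FMR fits one such model for each of $k$ hidden sub-populations. Liang et al. (2018) proposed HERMIT, an FMR model in which $m$ incomplete targets of different types share the hidden label. Extending Städler et al. (2010), they proved oracle inequalities for a fixed design with $d\gg n$.

Those inequalities hold for the global minimizer of a penalized likelihood, which the EM algorithm is not known to find. To our knowledge, no polynomial-time procedure was known even to be consistent under their assumptions. There are three difficulties.

- *Arbitrary Design.* Moment methods for mixtures of generalized linear models (GLMs) integrate against a known feature density. A fixed design has none.
- *Nonlinear Links.* Conditional moments of count and binary targets are not polynomials in the features. The degree needed to approximate them grows with the required accuracy, which leads to running time $d^{\omega(1)}$.
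- *Singular Points.* Two components may nearly coincide at some design points, where the Fisher information degenerates.

In this paper, we overcome these difficulties with a method named CALibrated MIXture regression (CALMIX). Its key aspects are as follows.

- Sharing the label makes the model tractable. With one non-binary target or $k(k+3)/2-1$ binary targets, the cost is polynomial in the dimension, the inverse accuracy and the inverse gap between components. Without binary targets, no gap is needed (Theorem 1). The latter statement appears to be new even for a mixture of two Poisson regressions with one target.
- Nonsingular Fisher information, assumed by Liang et al. for statistical reasons, already implies tractability (Theorem 2).
- A bounded number of lasso fits then gives the oracle rate, without the extra factor $(\log n)^{2+2c_1}$ of Liang et al. (Theorem 3).
- The guarantee extends to the mixture-of-experts model, for which Liang et al. left the theory open (Theorem 4).

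CALMIX groups the samples by its own forecast and makes the residuals in each group uncorrelated with all monomials of a fixed degree. Our main work is to show that this forces the true conditional law to be constant on each group. For any forecast we construct $k+1$ products of affine functions that are orthogonal under that forecast. A mixture of $k$ components represents them by $k+1$ vectors in $\mathbb C^k$, and these cannot be even roughly orthogonal unless one vanishes. Because this obstruction has constant size, approximating the links to constant relative accuracy yields an exact conclusion.

The rest of this paper is organized as follows. Section 2 reviews related work. Section 3 presents the method and Section 4 its extensions. Section 5 states the results and Section 6 concludes. All proofs are in the Appendix.

## 2 Background & Related Work

A GLM target has density $f_j(y\mid\varphi)=\exp\{y\varphi-b_j(\varphi)+c_j(y)\}$ and mean $\mu=b_j'(\varphi)$. We treat Gaussian targets of known variance (scaled to one), Poisson targets and Bernoulli targets. The last are called *binary*.

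Guarantees for EM, such as those of Balakrishnan et al. (2017) and Wang et al. (2023), require a good starting point. For linear components, Chaganty and Liang (2013) regress powers of the target on monomials of the features. That idea already handles the case of Theorem 1 in which all targets are Gaussian. Diakonikolas and Kane (2025) and Cao et al. (2027) obtain time polynomial in $k$ as well, for linear components and standard Gaussian features. For mixtures of GLMs, Sedghi et al. (2016) need the score function of the feature density and linearly independent coefficients.

Distribution-free algorithms are known for one monotone index (Kalai and Sastry 2009) and for sums of sigmoids (Goel and Klivans 2019). The latter use kernels and need the Euclidean norms of both features and coefficients to be bounded. In the present setting the features can have norm $\sqrt d$.

Our forecasting step is a standard construction from calibration and multicalibration (Foster and Vohra 1998; Hébert-Johnson et al. 2018; Gupta et al. 2022). Globus-Harris et al. (2023) showed, for scalar targets, that multicalibration gives the true regression function exactly when a weak learning condition holds. Our contribution is to prove a vector-valued condition of this kind for mixtures of GLMs, with a degree that does not depend on the accuracy.

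Rank arguments for moments of mixtures go back to Lindsay (1989) and Feldman et al. (2008). We also borrow the comparison of mixtures by interpolation from Wu and Yang (2020). The use of real geometry to turn an exact statement into a polynomial rate follows Belkin and Sinha (2010).

## 3 CALibrated MIXture Regression

In this section, we first formulate the model, then give the forecasting algorithm, and finally describe how to estimate the coefficients.

### 3.1 Model Formulation and Estimation Criterion

The features $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and the nonempty sets $\Omega_i\subset\{1,\dots,m\}$ of observed targets are fixed. Let $k\ge2$. For a pattern $\Omega$ and $\psi=(\varphi,\pi)$, put
$$f(\mathbf y\mid\psi)=\sum_{r=1}^k\pi_r\prod_{j\in\Omega}f_j(y_j\mid\varphi_{jr}).$$
We identify $\pi$ with its first $k-1$ entries. Let $\Psi_\Omega$ be the set of $\psi$ with $|\varphi_{jr}|\le K$ and $\pi_1\ge\dots\ge\pi_k\ge0$.

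A parameter $\theta=(\beta,\pi)$ determines $\psi_i(\theta)$ through $\varphi_{ijr}=\mathbf x_i\beta_{jr}$, $j\in\Omega_i$. The observations $\mathbf y_i\sim f(\cdot\mid\psi_{0,i})$ are independent, where $\psi_{0,i}=\psi_i(\theta_0)$. As in Liang et al., estimates $\hat\psi_i$ are judged by the average excess risk
$$\bar\varepsilon=\frac1n\sum_{i=1}^n\varepsilon(\hat\psi_i\mid\psi_{0,i}),\qquad \varepsilon(\psi\mid\psi')=\mathrm{KL}\big(f(\cdot\mid\psi')\,\|\,f(\cdot\mid\psi)\big).$$

Set
$$q=\frac{k(k+1)}2,\qquad m_0=q+k-1=\frac{k(k+3)}2-1 .$$
Consider multi-indices $\alpha=(\alpha_j)_{j\in\Omega}$ with $\alpha_j\le1$ for binary targets and $\alpha_j\le m_0$ for the others. Let $T_\alpha(\mathbf y)$ be the product over $j$ of the following polynomial of degree $\alpha_j$ in $y_j$: the monic Hermite polynomial for a Gaussian target, and the falling factorial otherwise. The vector $T=(T_\alpha)$ has mean $M(\psi)$, where
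$$M_\alpha(\psi)=\sum_r\pi_r\prod_{j\in\Omega}\mu_{jr}^{\alpha_j},\qquad\mu_{jr}=b_j'(\varphi_{jr}).$$

### 3.2 Optimization

Let $D$ bound the dimensions of $T$ and $\psi$, and put
$$\rho=\sqrt{\log(d\vee n)/n},\qquad\eta=\rho^{1/(D+1)}.$$
We assume $n\ge3$ and $\rho\le1$. For each $\Omega$, fix a cube $\mathcal C_\Omega\supset M(\Psi_\Omega)$ and an $\eta$-net $G_\Omega\subset\mathcal C_\Omega$ in the supremum norm, of size $O(\eta^{-D})=O(\sqrt n)$.

Fix a degree $t$. A *test* is a tuple $a=(\Omega,g,\alpha,\chi)$, where $g\in G_\Omega$ and $\chi$ is plus or minus a monomial in $\mathbf x$ of degree at most $t$. For a probability vector $w$ on $G_{\Omega_i}$, define
$$V_i(a;w,u)=1\{\Omega=\Omega_i\}\,w(g)\,\big[\chi(\mathbf x_i)(u_\alpha-g_\alpha)-\eta\big].$$
Start with $W_0(a)=1$ and repeat the following steps for $i=1,\dots,n$.

**Forecast.** Find $w_i$ such that
$$\sum_aW_{i-1}(a)V_i(a;w_i,u)\le0\quad\text{for all }u\in\mathcal C_{\Omega_i}.\tag{1}$$

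**Project.** Put $\bar g_i=\sum_gw_i(g)g$. Let $\hat\psi_i$ minimize $\|M(\psi)-\bar g_i\|$ over an $\eta$-net of $\Psi_{\Omega_i}$.

**Update.** With $V_i(a)=V_i(a;w_i,T(\mathbf y_i))$, set
$$W_i(a)=W_{i-1}(a)\exp\{\rho V_i(a)-\rho^2V_i(a)^2/2\}.\tag{2}$$

Problem (1) is feasible by the minimax theorem. Indeed, its left side is linear in $w$ and affine in $u$, and for a given $u$ the point mass at the nearest $g$ makes every term nonpositive. It suffices to impose (1) at the vertices of the cube. The method therefore solves $n$ linear programs with $O(\sqrt n)$ variables and uses $O(n^{3/2}d^t)$ further operations on real numbers. It is *sequential*: $\hat\psi_i$ is formed before $\mathbf y_i$ is seen.

### 3.3 Estimation of the Coefficients

Given vectors $z_i=((z_{ijr}),z_i^\pi)$ of the same shape as $\psi_{0,i}$, let $\mathrm{Fit}(z,\lambda)$ return
$$\beta\in\arg\min_\beta\ \frac1{2n}\sum_i\sum_{j\in\Omega_i}\sum_r(z_{ijr}-\mathbf x_i\beta_{jr})^2+\lambda\|\beta\|_1,\qquad\pi=\frac1n\sum_iz_i^\pi .$$
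Let $J$ be the Jacobian of $M$ and $J^+$ its pseudo-inverse. Put $\lambda_0=\eta^{1/4}$ and $\theta^{(0)}=\mathrm{Fit}(\hat\psi,\lambda_0)$. For $l\ge1$, compute
$$z_i=\psi+J(\psi)^+\{T(\mathbf y_i)-M(\psi)\}\quad\text{at }\psi=\psi_i(\theta^{(l-1)}),\tag{3}$$
and set $\lambda_l=\max\{A\rho,\lambda_{l-1}^{3/2}\}$ and $\theta^{(l)}=\mathrm{Fit}(z,\lambda_l)$. Here $A\ge1$ is a constant. The estimator $\hat\theta$ is $\theta^{(l)}$ for the first $l\ge1$ with $\lambda_l=A\rho$, which occurs once $(3/2)^l\ge4(D+1)$.

## 4 Extensions

### 4.1 Modeling Mixture Probabilities

In the mixture-of-experts model, $\pi_r=e^{\omega_r}/\sum_{r'}e^{\omega_{r'}}$, where the scores $\omega_r$ are linear in $\mathbf x$. We assume that the scores and their coefficients obey the same bounds as the natural parameters and theirs. We take $\psi=(\varphi,\omega)$ and run the same algorithm.

### 4.2 Handling Anomaly Tasks and Clustered Tasks

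Suppose that unknown groups of targets have separate labels, whose joint law does not depend on the features. This is a mixture with at most $k^m$ components. If no target is binary, Theorem 1 covers it with $k^m$ in place of $k$, and the groups need not be found.

### 4.3 General Links

The Forecast and Update steps use the model only through the cube. They can be run on any independent vectors $T_i$ with bounded fourth moments and $\mathbb ET_i=M(B\mathbf x_i)$. Here $M$ is a smooth, possibly unknown, map on a fixed box containing all $B\mathbf x_i$.

## 5 Theoretical Analysis

As in Liang et al., $m$, $k$ and $K$ are fixed, and $d$ may greatly exceed $n$. The constants $C,c>0$ depend only on $m,k,K,t$, and on $c_0$ and $A$ where these appear. They never depend on the design or the missing patterns.

### 5.1 Notations and Conditions

**Condition 1.** For all $i,j,r$, we have $\|\mathbf x_i\|_\infty\le1$, $|\mathbf x_i\beta_{0,jr}|\le K$ and $\|\beta_{0,jr}\|_1\le R$.

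Here $R\ge1$ may grow with $n$ and $d$, and need not be known.

**Condition 2** (Fisher information). All $\pi_{0,r}\ge1/c_0$, and for every $i$ the Fisher information of $f(\cdot\mid\psi)$ at $\psi_{0,i}$ has smallest eigenvalue at least $1/c_0$.

**Condition 3** (Margin). For all $i$ and $\psi\in\Psi_{\Omega_i}$, we have $\varepsilon(\psi\mid\psi_{0,i})\ge\|\psi-\psi_{0,i}\|^2/c_0^2$.

**Condition 4** (Restricted eigenvalue). Let $S$ be the support of $\beta_0$, of size $s\ge1$. For some $\kappa\ge1$ and all $\Delta$ with $\|\Delta_{S^c}\|_1\le6\|\Delta_S\|_1$,
$$\|\Delta_S\|_2^2\le\kappa^2\|\Delta\|_n^2,\qquad\|\Delta\|_n^2=\frac1n\sum_i\sum_{j\in\Omega_i}\sum_r(\mathbf x_i\Delta_{jr})^2 .$$

Conditions 2 and 4 are assumed by Liang et al. Their proofs, like those of Städler et al., use the inequality of Condition 3 averaged over $i$. Together with Condition 2, it requires distinct weights, and so it fixes the labels.

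Our main theorem uses only Condition 1. To state it, give each observed binary target one *slot* and each observed non-binary target $m_0$ slots. For a slot $j$, the symbols $\varphi_{jr}$ and $\mu_{jr}$ refer to its target. If $\Omega$ contains no binary target, put $\gamma(\psi)=1$. Otherwise put
$$\gamma(\psi)=\min_{r\ne r'}\ \big(\text{the $m_0$th largest value of }|\varphi_{jr}-\varphi_{jr'}|\text{ over the slots }j\big),\tag{4}$$
with $\gamma=0$ if there are fewer than $m_0$ slots. Write $\gamma_i=\gamma(\psi_{0,i})$.

### 5.2 Results for the Calibrated Estimator

**Theorem 1.** *Assume Condition 1. Take $t\ge C_Kk^5$, where $C_K$ depends only on $K$. With probability at least $1-C/n$,*
$$\frac1n\sum_{i=1}^n\gamma_i\,\varepsilon(\hat\psi_i\mid\psi_{0,i})\le CR^t\rho^{c}.$$
*In particular, if no target is binary, then $\bar\varepsilon\le CR^t\rho^c$.*

The degree does not depend on the accuracy, the gaps or the weights. Small gaps cost only a polynomial factor, and a random perturbation makes them rare.

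**Corollary 1.** *Suppose that every sample has a non-binary target or at least $m_0$ binary targets, and that the first feature equals one. Let the intercepts be independent with densities at most $1/\sigma$, where $\sigma\le1$. Let the design and the other parameters be arbitrary and fixed, with Condition 1 holding surely. For $t$ as in Theorem 1,*
$$\mathbb E\bar\varepsilon\le C(R^t\rho^c/\sigma)^{1/2}.$$

Thus expected risk $\epsilon$ is reached once $n\ge C(R/\sigma\epsilon)^C\log(d\vee n)$. The next result puts no restriction on the targets.

**Theorem 2.** *Assume Conditions 1 and 2. If $t$ exceeds a constant depending on $m,k,K,c_0$, then $\bar\varepsilon\le CR^t\eta$ with probability at least $1-C/n$.*

**Remark.** If polynomially many samples in $d$ are allowed, only the bound $K$ in Condition 1 matters. One can find in polynomial time at most $d$ design rows such that every row is a combination of them with coefficients in $[-2,2]$ (Awerbuch and Kleinberg 2008). Using half of these coefficients as features gives Condition 1 with $R=\max(1,2Kd)$.

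### 5.3 Results for the Lasso-Type Estimator

**Theorem 3.** *Assume Conditions 1–4. Take $t$ as in Theorem 2 and $A$ sufficiently large. If $n\ge C(\kappa^2s)^C\log(d\vee n)$, then with probability at least $1-C/n$,*
$$\frac1n\sum_i\varepsilon(\psi_i(\hat\theta)\mid\psi_{0,i})\le C\kappa^2\frac{s\log(d\vee n)}n,\qquad\|\hat\beta-\beta_0\|_1\le C\kappa^2s\sqrt{\frac{\log(d\vee n)}n}.$$

### 5.4 Results for the Extensions

**Theorem 4.** *(a) Theorem 1 and Corollary 1 hold for the model of Section 4.1, provided $\gamma$ is defined by (4) for every pattern and the last sentence of Theorem 1 is omitted.*

*(b) In Section 4.3, suppose that $\|\mathbf x_i\|_\infty\le1$, that the rows of $B$ have $\ell_1$ norm at most $R$, and that $\|J(B\mathbf x_i)v\|\ge\|v\|/c_0$ for all $i$ and $v$. For $t$ large enough, $n^{-1}\sum_i\|\bar g_i-\mathbb ET_i\|^2\le CR^t\eta$ with probability at least $1-C/n$. Here the constants depend on $M$, $c_0$ and the moment bound.*

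### 5.5 Computational Limits

**Theorem 5.** *(a) Let $m=\tau$ and $k=2^\tau$. There is $\epsilon_k>0$ with the following property. Suppose that a sequential estimator, given $n\ge C$ samples, attains $\bar\varepsilon\le\epsilon_k$ with probability $0.9$ on all Gaussian instances satisfying Conditions 1 and 2 with $R=K=1$ and a suitable $c_0(k)$. Then, with $O(n)$ extra work, it distinguishes $\tau$-sparse parities on $d$ bits with noise rate $1/4$ from random labels.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm returns a parameter $\hat\theta$ with excess risk at most $C(\kappa^2s)^C\rho^c$, with probability $0.9$, under Conditions 1, 2 and 4 alone. This holds for $k=2$ and one Gaussian target.*

Noisy sparse parities are commonly conjectured to require time $d^{\Omega(\tau)}$. If so, the exponent of $d$ in Theorems 1 and 2 must grow at least like $\log k$. Part (b) explains why those theorems return conditional densities instead of coefficients, and why Theorem 3 needs Condition 3.

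## 6 Discussions & Conclusions

We have shown that FMR for heterogeneous targets can be learned in polynomial time with no distributional assumption on the features and no starting point. The shared label has a computational role: it supplies the disjoint groups of targets on which the orthogonal products are built. For one binary target the rigidity theorem fails at every degree (see the remark after Lemma 5).

The results establish tractability, and we make no claim about practical speed. The degree is large, and the exponent $c$ in Theorem 1 is not explicit. The sample size required in Theorem 3 is a large power of $s$. Models with fewer than $m_0$ slots and singular Fisher information are not covered. It remains to find the least sufficient number of binary targets, and to close the gap between the exponents $\log k$ and $k^5$.

## Appendix A Definitions

Fix a pattern $\Omega$ and $g\in\mathcal C_\Omega$. Let $\nu$ be a finitely supported probability measure on $\Psi_\Omega$ whose points share the same $\pi$. Define
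$$\mathrm{res}_t(\nu,g)=\max_p\big\|\mathbb E_\nu[p(\psi)(M(\psi)-g)]\big\|_\infty,$$
where $p$ ranges over the monomials in $\psi$ of degree at most $t$. We call $\nu$ *$t$-balanced* if $\mathrm{res}_t(\nu,g)=0$.

Let $p\ge0$ be a polynomial of degree $e$ that is positive somewhere on the support. *Tilting* by $p$ replaces $\nu$ with the probability measure proportional to $p\nu$. It turns a $t$-balanced measure into a $(t-e)$-balanced one, and it can only shrink the support.

Attach a variable $z_j$ to each slot, and let $F$ be a complex polynomial of degree at most one in each $z_j$. Identifying the variables that belong to the same target gives a polynomial $\sum_\alpha F_\alpha\mu^\alpha$ with $\alpha$ as in Section 3.1. Put
$$g(F)=\sum_\alpha F_\alpha g_\alpha,\qquad\psi(F)=\sum_\alpha F_\alpha M_\alpha(\psi)=\sum_r\pi_rF(\mu_r),$$
where $\mu_r=(\mu_{jr})_j$. If $\nu$ is $t$-balanced, then
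$$\mathbb E_\nu\big[p(\psi)\{\psi(F)-g(F)\}\big]=0\quad\text{for all complex polynomials $p$ of degree at most }t.\tag{5}$$

## Appendix B The Empirical Process

**Lemma 1.** *Let $a$ range over a set of size $N\le C(d\vee n)^C$. Let $V_i(a)$ be functions of $\mathbf y_1,\dots,\mathbf y_i$ with $|V_i(a)|\le C(1+\|T(\mathbf y_i)\|)$, and define $W_i$ by (2). Suppose that for all $i$,*
$$\sum_aW_{i-1}(a)\,\mathbb E[V_i(a)\mid\mathbf y_1,\dots,\mathbf y_{i-1}]\le0.$$
*Then, with probability at least $1-C/n$, we have $\sum_i(1+\|T(\mathbf y_i)\|)^2\le Cn$ and $\max_a\sum_iV_i(a)\le C\rho n$.*

*Proof.* The first bound is Chebyshev's inequality, since $T$ has bounded fourth moments. The inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$ (Bercu and Touati 2008), gives $\mathbb E\sum_aW_n(a)\le N(1+C\rho^2)^n$. By Markov's inequality, with probability at least $1-1/n$, every $a$ satisfies
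$$\rho\sum_iV_i(a)\le\log(nN)+C\rho^2n+\frac{\rho^2}2\sum_iV_i(a)^2.$$
When the first bound holds, the right side is at most $C\rho^2n$. ∎

Call each pair $(\Omega,g)$ with $g\in G_\Omega$ a *bucket*, and index it by $g$ for short. Put $n_g=\sum_{i:\Omega_i=\Omega}w_i(g)$. If $n_g>0$, let $\nu_g$ give mass $w_i(g)/n_g$ to $\psi_{0,i}$ for each such $i$.

**Lemma 2.** *Under Condition 1, with probability at least $1-C/n$,*
$$\sum_g\frac{n_g}n\,\mathrm{res}_t(\nu_g,g)\le CR^t\eta .$$

*Proof.* By (1) at $u=M(\psi_{0,i})$, Lemma 1 applies to the variables $V_i(a)$ of the algorithm. It also applies to the martingale differences
$$1\{\Omega_i=\Omega\}\,w_i(g)\chi(\mathbf x_i)\{M_\alpha(\psi_{0,i})-T_\alpha(\mathbf y_i)\}.$$
Adding the two bounds gives, for every test,
$$\sum_{i:\Omega_i=\Omega}w_i(g)\chi(\mathbf x_i)\{M_\alpha(\psi_{0,i})-g_\alpha\}\le\eta n_g+C\rho n .$$
A monomial of degree at most $t$ in $\psi_{0,i}$ is a polynomial in $\mathbf x_i$ of degree at most $t$, whose coefficients have $\ell_1$ norm at most $R^t$. Hence $n_g\,\mathrm{res}_t(\nu_g,g)\le R^t(\eta n_g+C\rho n)$. Sum over the $O(\eta^{-D})$ buckets and use $\rho\eta^{-D}=\eta$. ∎

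## Appendix C Lemmas

**Lemma 3** (Moments control the density). *If the natural parameters of $\psi$ and $\psi'$ lie in $[-K-1,K+1]$, then*
$$\varepsilon(\psi\mid\psi')\le\int\frac{\{f(\mathbf y\mid\psi')-f(\mathbf y\mid\psi)\}^2}{f(\mathbf y\mid\psi)}\,d\mathbf y\le C\|M(\psi)-M(\psi')\|^2 .$$

*Proof.* The first inequality is standard. Regard $f_j(y\mid\cdot)$ as a function of the mean $\mu$. For a binary target it is affine.

For any other target, replace it by its interpolating polynomial of degree at most $2k-1\le m_0$ at the $2k$ nodes $\mu_{jr},\mu'_{jr}$, counted with multiplicity. By Newton's formula, the coefficients are bounded by a constant times the suprema of the derivatives of order $0,\dots,2k-1$. For Gaussian and Poisson targets these are at most $Ce^{C|y|}f_j(y\mid0)$.

The product of the interpolants has the form $\sum_\alpha F_\alpha(\mathbf y)\mu^\alpha$, and it equals the product density at all $2k$ components. Therefore
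$$|f(\mathbf y\mid\psi)-f(\mathbf y\mid\psi')|\le Ce^{C\|\mathbf y\|_1}\prod_jf_j(y_j\mid0)\cdot\|M(\psi)-M(\psi')\| .$$
Also $f(\mathbf y\mid\psi)\ge ce^{-C\|\mathbf y\|_1}\prod_jf_j(y_j\mid0)$. All exponential moments of $f_j(\cdot\mid0)$ are finite, and the claim follows. ∎

The Project step gives $\|M(\hat\psi_i)-\bar g_i\|\le\|M(\psi_{0,i})-\bar g_i\|+C\eta$. By Lemma 3 and convexity,
$$\varepsilon(\hat\psi_i\mid\psi_{0,i})\le C\sum_gw_i(g)\|M(\psi_{0,i})-g\|^2+C\eta^2.\tag{6}$$

The next two lemmas are the core of the paper.

**Lemma 4** (Orthogonal products). *There is $t_1=O_K(k^2\log k)$, with $t_1\ge k$, such that the following holds. If $\nu$ is $t_1$-balanced and $\mathcal B$ is a set of $q$ slots, then there are real numbers $\zeta_j$ with*
$$\prod_{j\in\mathcal B}(\varphi_{jr}-\zeta_j)=0$$
*at every point of the support, for every $r$ with $\pi_r>0$.*

*Proof.* **Step 1: construction.** Split $\mathcal B$ into sets $\mathcal B_1,\dots,\mathcal B_k$ with $|\mathcal B_a|=a$, and put $Q_0=1$. We choose successively $Q_a=\prod_{j\in\mathcal B_a}\ell_j(z_j)$, with nonzero complex affine functions $\ell_j$, so that
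$$g(Q_a\overline{Q_{a'}})=0\qquad\text{for }a'=0,\dots,a-1.\tag{7}$$
The bar conjugates the coefficients.

These are $a$ homogeneous linear equations in the coefficients of $Q_a$. Up to scale, the products of $a$ nonzero affine functions form the Segre variety $(\mathbb{CP}^1)^a$, which is projective of dimension $a$. By the projective dimension theorem, it meets any intersection of $a$ hyperplanes. So a solution exists. Since $g$ is real, (7) then holds for all $a\ne a'$.

Define $v_a=(\sqrt{\pi_r}\,Q_a(\mu_r))_{r\le k}\in\mathbb C^k$. Then $\langle v_a,v_{a'}\rangle=\psi(Q_a\overline{Q_{a'}})$.

**Step 2: relative approximation.** Put $\delta=1/(3k+3)$ and $\delta'=\delta/(4k+4)$. The function $b_j''$ is positive and analytic on $[-K,K]$. By Bernstein's approximation theorem, there is a polynomial $H_j$ of degree at most $t_0=O_K(\log k)$ with $|H_j'-b_j''|\le\delta'b_j''$ on this interval.

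If $\ell_j$ is constant, put $P_j=\ell_j$ and $\zeta_j=0$. Otherwise write $\ell_j(z)=\sigma_j(z-z^*)$, and let $\zeta_j$ minimize $|b_j'(u)-z^*|$ over $u\in[-K,K]$. Put
$$P_j(u)=\sigma_j\{H_j(u)-H_j(\zeta_j)+b_j'(\zeta_j)-z^*\}.$$
The point $b_j'(\zeta_j)$ is the projection of $z^*$ onto the segment $b_j'([-K,K])$. Hence
$$|P_j(u)-\ell_j(b_j'(u))|\le\delta'|\sigma_j|\,|b_j'(u)-b_j'(\zeta_j)|\le\delta'|\ell_j(b_j'(u))|.$$
Note also that $\ell_j(b_j'(u))$ can vanish on $[-K,K]$ only at $u=\zeta_j$.

Form $\tilde v_a$ from $v_a$ by replacing each $\ell_j(\mu_{jr})$ with $P_j(\varphi_{jr})$. Since $(1+\delta')^{k+1}-1\le\delta/2$,
$$\|\tilde v_a-v_a\|\le(\delta/2)\|v_a\|\le\delta\|\tilde v_a\|.\tag{8}$$

**Step 3: a nonnegative function with mean zero.** With all indices in $\{0,\dots,k\}$, let
$$Z=\mathrm{Re}\sum_{a\ne a'}\Big(\overline{\langle\tilde v_a,\tilde v_{a'}\rangle}\prod_{e\ne a,a'}\|\tilde v_e\|^2\Big)\langle v_a,v_{a'}\rangle .$$
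Each bracket is a polynomial in $\varphi$ of degree at most $t_1=2qt_0$. By (5) and (7), $\mathbb E_\nu Z=0$.

If some $v_e=0$, then $\tilde v_e=0$ and $Z=0$. Suppose that no $v_e$ vanishes. Define matrices with zero diagonal by
$$\Gamma_{aa'}=\frac{\langle\tilde v_a,\tilde v_{a'}\rangle}{\|\tilde v_a\|\|\tilde v_{a'}\|},\qquad\Gamma'_{aa'}=\frac{\langle v_a,v_{a'}\rangle}{\|\tilde v_a\|\|\tilde v_{a'}\|}.$$
The matrix $I+\Gamma$ is the Gram matrix of $k+1$ vectors in $\mathbb C^k$. It is singular, so $\|\Gamma\|_F\ge1$. By (8), $|\Gamma'_{aa'}-\Gamma_{aa'}|\le2\delta+\delta^2<3\delta$, so $\|\Gamma'-\Gamma\|_F<1$. Therefore
$$Z\ge\prod_e\|\tilde v_e\|^2\cdot\|\Gamma\|_F\big(\|\Gamma\|_F-\|\Gamma'-\Gamma\|_F\big)>0 .$$

Since $Z\ge0$ has mean zero, some $v_e$ vanishes at each support point. At that point $Q_e(\mu_r)=0$ for every $r$ with $\pi_r>0$. So for each such $r$, we have $\varphi_{jr}=\zeta_j$ for some $j\in\mathcal B_e$. ∎

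**Lemma 5** (Rigidity). *Let $t\ge t_1+2k^5$. If $\nu$ is $t$-balanced, then $M(\psi)=g$ at every support point with $\gamma(\psi)>0$.*

*Proof.* Suppose that a support point $\psi^*$ has $\gamma(\psi^*)>0$ and $M(\psi^*)\ne g$. Points with $M(\psi)=g$ contribute nothing to $\mathrm{res}_t$. Delete them and renormalize, so that
$$M(\psi)\ne g\quad\text{on the whole support.}\tag{9}$$
Ignore components of weight zero. We tilt repeatedly, and "support" always means the current support.

**Step 1: separate the pairs.** We arrange that each pair $r\ne r'$ is of one of two kinds. An *identical* pair has $\varphi_{jr}=\varphi_{jr'}$ for all $j$ throughout the support. A *separated* pair has a set $\mathcal D_{rr'}$ of $m_0$ slots with $\varphi_{jr}\ne\varphi_{jr'}$ for all $j\in\mathcal D_{rr'}$ throughout the support.

If $\Omega$ contains a binary target, let $\mathcal D_{rr'}$ consist of $m_0$ slots at which the pair differs at $\psi^*$. These exist by (4). Tilt by $\prod_{r<r'}\prod_{j\in\mathcal D_{rr'}}(\varphi_{jr}-\varphi_{jr'})^2$.

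Otherwise treat the pairs in turn. If a pair differs in a target $j$ at some support point, tilt by $(\varphi_{jr}-\varphi_{jr'})^2$ and let $\mathcal D_{rr'}$ be the slots of that target. If it does not, it is identical.

Since $m_0\le k^2$, this step uses degree at most $k^4$.

**Step 2: make some coordinates constant.** Take an ordered separated pair $(r,r')$ and a set $\mathcal B\subset\mathcal D_{rr'}$ of $q$ slots. By Lemma 4, the set
$$E(\psi)=\{j\in\mathcal B:\varphi_{jr'}=\zeta_j\}$$
is nonempty at every support point. Let $E$ be minimal under inclusion among these sets, and tilt by $\prod_{j\in\mathcal B\setminus E}(\varphi_{jr'}-\zeta_j)^2$. The surviving points have $E(\psi)\subset E$, hence $E(\psi)=E$. So $\varphi_{jr'}$ is now constant on the support for any $j\in E$. Record one such slot.

Because $m_0=q+k-1$, we can do this $k$ times, each time choosing $\mathcal B$ to avoid the slots already recorded for the pair. This gives $k$ slots of $\mathcal D_{rr'}$ at which $\varphi_{jr'}$ is constant.

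Doing so for all ordered separated pairs uses degree at most $k(k-1)\cdot k\cdot2q\le k^5$. Thus $\nu$ remains $t_1$-balanced throughout.

**Step 3: all coordinates are constant.** Fix a component $r$ and a slot $j$. At most $k-1$ components $r'$ are separated from $r$. For each, choose one of the $k$ slots recorded for $(r,r')$, called $j(r')$, so that the chosen slots are distinct and differ from $j$. Put
$$F=\prod_{r'}\big(z_{j(r')}-\mu_{j(r')r'}\big).$$
The numbers $\mu_{j(r')r'}$ are constants, so $F$ is a fixed polynomial. On the support, $F(\mu_{r'})=0$ for every separated $r'$, while $F(\mu_r)\ne0$.

Choose a nonzero real affine function $\ell(z_j)$ with $g(F\ell)=0$. This is one linear equation in two unknowns. Then
$$\psi(F\ell)=\bar\pi\,F(\mu_r)\,\ell(\mu_{jr}),$$
where $\bar\pi>0$ is the total weight of $r$ and the components identical to it.

Each mean function is strictly increasing. So on $[-K,K]$, a real affine function of a mean has the same sign, zeros included, as some affine function of its natural parameter. Multiplying these, we get a polynomial $p$ of degree at most $k$ with the same sign as $\psi(F\ell)$ on the support.

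By (5), $\mathbb E_\nu[p\,\psi(F\ell)]=0$. Hence $\ell(\mu_{jr})=0$ on the support, and $\mu_{jr}$ is constant.

This holds for all $j$ and $r$, so $M(\psi)$ is constant on the support. Balance with $p=1$ shows that the constant is $g$, contradicting (9). ∎

**Remark.** For one binary target, no degree forces $M=g$. Take $k=2$, $K=2$, equal weights and forecast mean $1/4$. On the level curve $b'(u)+b'(v)=1/2$, the coordinate $v$ is nonzero and tends to $0$ exponentially as $u\to-\infty$. By analytic continuation, no nonzero polynomial vanishes on an arc of this curve.

For any $t$, we can therefore choose points on an arc whose vectors of monomials of degree at most $t$ form a basis. One more generic point gives a linear dependence with all coefficients $e_a\ne0$. The dependence keeps its signs under small moves. Move each point slightly so that its mean minus $1/4$ has the sign of $e_a$, and give it mass proportional to the new $e_a$ divided by that difference. The resulting measure is $t$-balanced.

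**Lemma 6** (Full-rank maps). *Let $M$ be smooth on a compact box $U\subset\mathbb R^p$. For $\gamma_0>0$, let $U_0$ be the set of $u\in U$ with $\|J(u)v\|\ge\gamma_0\|v\|$ for all $v$. There are $t$ and $C$ such that, for every $g$, some polynomial map $P_g$ of degree at most $t$, with coefficients bounded by $C$, satisfies*
$$\|P_g(u)-M(u)\|\le\tfrac12\|M(u)-g\|\qquad(u\in U_0).$$

*Proof.* Cover $U$ by $N$ closed cells so small that $\|M(u)-M(v)\|\ge(\gamma_0/2)\|u-v\|$ whenever $u\in U_0$ and $v$ lie in the same cell. In cell $a$, let $v_a$ minimize $\|M(v)-g\|$. For $u\in U_0$ in this cell, $\|M(u)-M(v_a)\|\le2\|M(u)-g\|$. Thus
$$\|u-v_a\|\le4\|M(u)-g\|/\gamma_0.\tag{10}$$

Let $\mathcal I$ denote tensor-product Newton interpolation, whose nodes on each axis are the coordinates of $v_1,\dots,v_N$, counted with multiplicity. Divided differences are bounded by derivatives. So the coefficients and the Lipschitz constant of $\mathcal IF$ are at most $C\|F\|_{C^{pN}}$, uniformly in the nodes.

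Polynomials are dense in $C^{pN}(U)$. We can therefore fix a polynomial map $P$, independent of $g$, so close to $M$ that
$$P_g=P+\mathcal I(M-P)$$
makes $P_g-M$ Lipschitz with constant $\gamma_0/8$. The difference vanishes at every $v_a$, and (10) completes the proof. ∎

## Appendix D Proof of Theorem 1 and Corollary 1

We use the Łojasiewicz inequality (Bierstone and Milman 1988, Theorem 6.4). Let $F_1,F_2$ be continuous subanalytic functions on a compact subanalytic set, with $F_2=0$ wherever $F_1=0$. Then $|F_2|\le C|F_1|^c$ for some $C$ and $c\in(0,1]$.

We claim that for all $\nu$ and $g$ as in Appendix A,
$$\mathbb E_\nu\big[\gamma(\psi)\|M(\psi)-g\|^2\big]\le C\,\mathrm{res}_t(\nu,g)^c.\tag{11}$$
Both sides depend on $\nu$ through a bounded number of expectations. By Carathéodory's theorem, we may assume that $\nu$ has a bounded number of support points.

The points, their masses, the common $\pi$ and $g$ then range over a compact semialgebraic set. The map $M$ is analytic, and $\gamma$ is continuous and semialgebraic. So $\mathrm{res}_t$ and the left side of (11) are continuous and subanalytic. By Lemma 5, the left side vanishes wherever $\mathrm{res}_t$ does. This proves (11), with common constants for the finitely many patterns.

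By (6), (11), Jensen's inequality and Lemma 2,
$$\frac1n\sum_i\gamma_i\,\varepsilon(\hat\psi_i\mid\psi_{0,i})\le C\sum_g\frac{n_g}n\,\mathrm{res}_t(\nu_g,g)^c+C\eta^2\le C(R^t\eta)^c.$$
Since $\eta$ is a fixed power of $\rho$, Theorem 1 follows.

For Corollary 1, each difference $\varphi_{ijr}-\varphi_{ijr'}$ has density at most $1/\sigma$, and every sample has at least $m_0$ slots. Hence $\mathbb P(\gamma_i\le u)\le mk^2u/\sigma$ for $0<u<1$. Each excess risk is bounded, by Lemma 3. Therefore
$$\mathbb E\bar\varepsilon\le C\big(u/\sigma+R^t\rho^c/u+1/n\big).$$
Take $u=(\sigma R^t\rho^c)^{1/2}$. If this value is at least one, the claimed bound is trivial. ∎

## Appendix E Proof of Theorem 2

Apply the second inequality of Lemma 3 with $\psi=\psi_{0,i}$ and $\psi'=\psi+hv$. Divide by $h^2$ and let $h\to0$. Fatou's lemma and Condition 2 give $\|J(\psi_{0,i})v\|^2\ge\|v\|^2/(Cc_0)$.

The map $M$ is affine in $\pi$, so it extends to the box $[-K,K]^{|\Omega|k}\times[0,1]^{k-1}$. Apply Lemma 6 on this box. On the support of $\nu_g$, we get $\langle P_g-g,M-g\rangle\ge\frac12\|M-g\|^2$. The polynomial $P_g-g$ has bounded coefficients, so
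$$\mathbb E_{\nu_g}\|M-g\|^2\le C\,\mathrm{res}_t(\nu_g,g).\tag{12}$$
Combine this with (6) and Lemma 2. ∎

## Appendix F Proof of Theorem 3

Let $\Xi(z)$ be the largest absolute value among the numbers $n^{-1}\sum_{i:j\in\Omega_i}x_{ia}(z_{ijr}-\varphi_{0,ijr})$ and the entries of $n^{-1}\sum_i(z_i^\pi-\pi_0)$.

**One fit.** Suppose that $\Xi(z)\le\lambda/2$. Let $\theta=\mathrm{Fit}(z,\lambda)$ and $\Delta=\beta-\beta_0$. Comparing the lasso criterion at $\beta$ and $\beta_0$, as in Bickel et al. (2009), gives
$$\|\Delta\|_n^2+\lambda\|\Delta_{S^c}\|_1\le3\lambda\|\Delta_S\|_1.$$
Condition 4 then gives $\|\Delta_S\|_1\le\kappa\sqrt s\,\|\Delta\|_n$. Hence
$$\|\Delta\|_n\le3\kappa\sqrt s\,\lambda,\qquad\|\Delta\|_1\le12\kappa^2s\lambda,\qquad\|\pi-\pi_0\|_\infty\le\lambda/2.\tag{13}$$

**The first fit.** Condition 4 applied to $\beta_0$ allows us to take $R\le C\kappa\sqrt s$. By Condition 3 and Theorem 2,
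$$\Xi(\hat\psi)\le c_0\bar\varepsilon^{1/2}\le C(R^t\eta)^{1/2}.$$
This is at most $\lambda_0/2$ under the assumed sample size.

**Later fits.** Put $\xi_i=T(\mathbf y_i)-M(\psi_{0,i})$. By Appendix E, $J$ has full column rank on a ball of fixed radius around each $\psi_{0,i}$. On that ball $H=J^+$ is bounded, has bounded first and second derivatives, and satisfies $HJ=I$.

Let $\theta$ be any parameter with $\delta=\|\theta-\theta_0\|_1\le c$. Taylor expansion of (3) at this $\theta$ gives
$$z_i-\psi_{0,i}=H(\psi_{0,i})\xi_i+\mathrm DH(\psi_{0,i})[\psi_i(\theta)-\psi_{0,i}]\,\xi_i+O\big(\delta^2(1+\|\xi_i\|)\big).$$
The second term is linear in $\theta-\theta_0$. So the first two terms contribute to $\Xi(z)$ at most $1+\delta$ times the largest absolute value of $O(d^2)$ averages that do not depend on $\theta$. Each is an average of bounded, deterministic linear functions of the $\xi_i$. By Lemma 1, with probability at least $1-C/n$,
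$$\Xi(z)\le C_1(\rho+\delta^2)\quad\text{simultaneously for all such }\theta .$$
The constant $C_1$ does not depend on $A$. Take $A\ge4C_1$.

The assumed sample size ensures that $A\rho\le\lambda_0$ and that $\kappa^4s^2\lambda_0^{1/2}$ is below any required constant. Suppose that (13) holds in round $l-1$. Then $\delta\le C\kappa^2s\lambda_{l-1}\le c$ and $C_1\delta^2\le\lambda_{l-1}^{3/2}/4$. Thus $\Xi(z)\le\lambda_l/2$, and (13) holds in round $l$.

By induction, $\hat\theta$ satisfies (13) with $\lambda=A\rho$. Its weights are positive, and its natural parameters are bounded by $K+1$. Lemma 3 bounds its excess risk by
$$C\big(\|\hat\beta-\beta_0\|_n^2+\|\hat\pi-\pi_0\|^2\big)\le C\kappa^2s\rho^2.\qquad∎$$

## Appendix G Proof of Theorem 4

(a) The points of $\nu$ are now pairs $(\varphi,\omega)$, so their weights vary. Lemmas 1–3 are unchanged.

In Lemma 4, form $\tilde v_a$ by also replacing $\sqrt{\pi_r(\omega)}$ with a polynomial in $\omega$ of relative error at most $\delta'$. Such a polynomial exists by the Weierstrass theorem, and (8) allows for this extra factor.

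To bound its degree, write $\sqrt{\pi_r}=k^{-1/2}e^{\omega_r/2}u^{-1/2}$, where $u=k^{-1}\sum_{r'}e^{\omega_{r'}}\in[e^{-K},e^K]$. Composing univariate approximations gives degree $O_K(\log^2k)$. Hence $t_1=O_K(k^2\log k)$ still suffices.

In Lemma 5, use the first case of Step 1, so that all pairs are separated. Steps 2 and 3 use only that the weights are positive. They show that $\varphi$ is constant on the support.

For the polynomial $F$ of Step 3, put $\pi_r^*=g(F)/F(\mu_r)$. Then (5) reads $\mathbb E_\nu[p(\psi)(\pi_r-\pi_r^*)]=0$. Taking $p=1$ shows that $\pi^*$ is a positive probability vector. Take $p=\omega_r-\log\pi_r^*$ and sum over $r$. The normalizing constant of $\pi$ cancels, giving
$$\mathbb E_\nu\sum_r(\log\pi_r-\log\pi_r^*)(\pi_r-\pi_r^*)=0.$$
So $\pi=\pi^*$ on the support, and $M$ is again constant. Appendix D now applies as before.

(b) Lemmas 1 and 2 hold with $B\mathbf x_i$ in place of $\psi_{0,i}$. Lemma 6 gives (12), and convexity gives the bound for $\bar g_i$. ∎

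## Appendix H Proof of Theorem 5

The reductions are in the spirit of Feldman et al. (2008) and Yi et al. (2014), respectively.

(a) A parity sample consists of a uniform $\mathbf x\in\{\pm1\}^d$ and a label $L$. The label equals $\chi(\mathbf x)=\prod_{j\le\tau}x_{I_j}$ with probability $3/4$, and $-\chi(\mathbf x)$ otherwise. Draw $u\in\{\pm1\}^\tau$ uniformly subject to $\prod_ju_j=L$, and draw $\mathbf y\sim N(u,I)$.

The vector $r=(u_jx_{I_j})_j$ is independent of $\mathbf x$, with law $\pi_r=2^{-\tau}(1+\frac12\prod_jr_j)$. So the data follow the model with $\varphi_{jr}=r_jx_{I_j}$. Only finitely many $\psi_{0,i}$ occur. Each is a Gaussian mixture with distinct means and positive weights, so Condition 2 holds.

Given $\mathbf x$, the event $\prod_jy_j>0$ has probability $\frac12+c_\tau\chi(\mathbf x)$ for a constant $c_\tau>0$. Guess $\chi(\mathbf x_i)$ by comparing the probability of this event under $\hat\psi_i$ with $\frac12$. By Pinsker's inequality, the guess is correct whenever $\varepsilon(\hat\psi_i\mid\psi_{0,i})<2c_\tau^2$. With $\epsilon_k=c_\tau^2/10$, at least $95\%$ of the guesses are correct.

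Each guess precedes its label, so Azuma's inequality applies. Apart from an event of probability $e^{-cn}$, the guesses then agree with at least $70\%$ of the labels. With random labels they agree with at most $55\%$, apart from an event of the same probability.

(b) It is NP-complete to decide, given triples in $\{1,\dots,d\}$, whether some $\beta\in\{\pm1\}^d$ is non-constant on every triple. Use as design points the unit vectors $\mathbf e_a$ and the vectors $\mathbf e_a+\mathbf e_{a'}+\mathbf e_{a''}$ for the triples. Let $N$ be their number, and repeat each equally often. Draw every target from $\frac12N(1,1)+\frac12N(-1,1)$.

If a solution $\beta$ exists, these data follow the model with coefficients $\pm\beta$ and equal weights. Conditions 1, 2 and 4 hold with $K=1$, $R=d$, $s=2d$ and $\kappa^2=N$.

Convergence of Gaussian mixtures in divergence implies weak convergence of their mixing measures, by characteristic functions. So there is $c_1>0$ such that excess risk at most $c_1$ at a design point forces one fitted mean within $1/4$ of $1$ and the other within $1/4$ of $-1$.

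For $n$ polynomial in $N$, the supposed algorithm has average excess risk at most $c_1/N$. Its risk is then at most $c_1$ at every design point. Every entry of its first coefficient vector has absolute value at least $3/4$, and every sum over a triple has absolute value at most $5/4$. The signs of the entries therefore form a solution, which can be checked. ∎
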